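\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ann}{\operatorname{Ann}}
\newcommand{\rank}{\operatorname{rank}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{When Sparse and Dense SOS Relaxations Agree\\ for Summations of Small Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when the sparse and dense sum of squares (SOS) relaxations of a sum of small polynomials give the same lower bound. Under the running intersection property, we prove that they do if an optimal moment vector satisfies a rank condition on the overlaps of the blocks. The blocks themselves need neither flatness nor representing measures. No weaker condition on the overlap moments suffices: every positive semidefinite overlap moment matrix violating it occurs at the unique optimal solution of a problem with a strict gap. For overlaps represented by arbitrary finitely atomic measures, we show that a positive semidefinite extension of each block to an explicit order gives a dense completion, and that this order is optimal. We also give a quartic in three variables showing that local representing measures alone are not sufficient, contrary to a theorem of Nie and Demmel. Applications to problems with discrete shared variables are presented.
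\end{abstract}

\noindent{\bf Key words:} Polynomials, sum of squares, sparsity, moment matrix, running intersection property, positive semidefinite completion

\section{Introduction}

A standard way to bound the global minimum $f^*$ of a polynomial $f$ from below is to look for the largest $\gamma$ such that $f-\gamma$ is a sum of squares \cite{Las01,Par}. This is a semidefinite program (SDP), and we call its value $f^*_{sos}$ the dense bound. The SDP is large when there are many variables. Suppose, however, that
\begin{equation}\label{sumpoly}
f(x)=\sum_{i=1}^m f_i(x_{\Dt_i}),\qquad \deg f_i\le 2d,
\end{equation}
where the \emph{blocks} $\Dt_i$ cover $[n]=\{1,\dots,n\}$. Then one can require each square to use the variables of a single block. The resulting sparse bound $f^*_\Dt$ is cheaper to compute, and $f^*_\Dt\le f^*_{sos}\le f^*$. The question considered here is how to recognize, from a solution of the sparse relaxation, that $f^*_\Dt=f^*_{sos}$.

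The usual structural assumption is the \emph{running intersection property}: for each $i\ge2$ there is $\pi(i)<i$ such that
\begin{equation}\label{rip}
S_i:=\Dt_i\cap(\Dt_1\cup\dots\cup\Dt_{i-1})\subseteq\Dt_{\pi(i)}.
\end{equation}
The sets $S_i$ are called \emph{separators}.

\medskip\noindent{\bf Prior work}\,
Sparse relaxations of this kind were developed by Waki et al.\ \cite{WKKM}, Lasserre \cite{Las06}, and Nie and Demmel \cite{ND}. Theorem~3.3 of \cite{ND} states that $f^*_\Dt=f^*_{sos}$ if the running intersection property holds and an optimal moment vector has a representing measure on each block. Its proof uses that these measures have equal marginals on the separators. The relaxation only matches finitely many moments of the marginals, and Example~\ref{counter} below shows that the statement needs a further hypothesis. The quadratic case \cite[Corollary~3.6]{ND} is correct, and also follows from the matrix completion theorem of Grone et al.\ \cite{GJSW}.

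Other known criteria assume that the moment matrix of every block is flat, and add a condition on the overlaps. Lasserre \cite[Theorem~3.7]{Las06} requires overlaps of rank one and does not need \eqref{rip}. Under \eqref{rip}, Nie, Qu, Tang and Zhang \cite[Theorem~3.5]{NQTZ} allow flat overlaps when all ranks coincide, and Fantuzzi and Fuentes \cite[Theorem~1.1]{FF} allow arbitrary flat separators. All three criteria construct a global representing measure. They therefore give $f^*_\Dt=f^*$, and cannot apply when $f^*_{sos}<f^*$. Sun \cite{Sun} extracts parts of minimizers when only some blocks are atomic, assuming that $f^*_\Dt=f^*$.

\medskip\noindent{\bf Our contributions}\,
For a moment vector $y$ and a separator $S$, consider the matrices
\[
\M_d^S(y)=(y_{\alpha+\beta})_{|\alpha|,|\beta|\le d},\qquad
\mathcal H_d^S(y)=(y_{\alpha+\beta})_{|\alpha|\le1,\ |\beta|\le 2d-1},
\]
with $\alpha,\beta$ supported in $S$. Our criterion is
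\begin{equation}\label{rank}
\rank\M_d^S(y)=\rank\mathcal H_d^S(y).
\end{equation}
For feasible $y$ it holds whenever $\rank\M^S_d(y)=\rank\M^S_1(y)$. In particular, it holds for separators of rank one, and it always holds when $d=1$. We prove the following.

\begin{itemize}
\item If \eqref{rip} holds and an optimal solution satisfies \eqref{rank} on every separator, then $f^*_\Dt=f^*_{sos}$ (Theorem~\ref{main}). Nothing is assumed about the blocks, and the criterion applies also to problems with $f^*_{sos}<f^*$.
\item Condition \eqref{rank} cannot be weakened. Any positive semidefinite separator moments violating it occur at the unique optimal solution of a problem \eqref{sumpoly} with two blocks and $f^*_\Dt<f^*_{sos}$ (Theorem~\ref{converse}).
\item Suppose the separators carry finitely atomic measures with interpolation degrees $k_i$. Then a representing measure on a block can be replaced by a compatible positive semidefinite extension of order $d+\sum(k_i-1)$, where the sum takes the at most $d$ largest terms belonging to that block (Theorem~\ref{higher}). One order less does not guarantee a dense completion (Theorem~\ref{sharp}).
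\end{itemize}
The hypothesis of the third result is implied by that of \cite{FF}, and by that of \cite{ND} once equal marginals are assumed.

\medskip\noindent{\bf Outline}\,
Section~2 collects notation and properties of positive functionals. Section~3 proves the results above, Section~4 applies them to constrained problems, and Section~5 concludes.

\section{Preliminaries}

For a tuple of variables $w$, we write $\re[w]_j$ for the forms of degree $j$ and $\re[w]_{\le j}$ for the polynomials of degree at most $j$. A \emph{functional of order $d$} is a linear functional on $\re[w]_{2d}$ or on $\re[x]_{\le 2d}$. It is \emph{positive} if it is nonnegative on squares. We identify $\re[x_S]_{\le2d}$ with $\re[x_0,x_S]_{2d}$ by homogenization.

A functional $L$ of order $d$ \emph{satisfies the constraint} $g\ge0$ if $L(gp^2)\ge0$ whenever $\deg(gp^2)\le2d$. It satisfies $h=0$ if $L(hp)=0$ whenever $\deg(hp)\le2d$. Constraints are always nonconstant, and inequalities are homogenized to the least even degree.

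\subsection{Sparse and dense relaxations}

Let $y=(y_\alpha)$ be indexed by the exponents with $|\alpha|\le2d$ that are supported in some block. For $S$ contained in a block, $L_y^S$ denotes the functional $x^\alpha\mapsto y_\alpha$ on $\re[x_S]_{\le2d}$. It is positive exactly when $\M_d^S(y)\succeq0$. By strong duality \cite{Las01}, \cite[Theorem~3.1]{ND},
\begin{align}
f^*_\Dt&=\inf\Big\{\sum_\alpha f_\alpha y_\alpha:\ y_0=1,\ \M_d^{\Dt_i}(y)\succeq0,\ i=1,\dots,m\Big\},\label{sparse}\\
f^*_{sos}&=\inf\big\{L(f):\ L\text{ positive on }\re[x]_{\le2d},\ L(1)=1\big\}.\label{dense}
\end{align}
A \emph{completion} of a feasible $y$ is a positive functional on $\re[x]_{\le 2d}$ that extends every $L_y^{\Dt_i}$. If an optimal solution of \eqref{sparse} has a completion, then $f^*_\Dt=f^*_{sos}$.

We will use the flat extension theorem \cite{CF}: if $\M_d(y)\succeq0$ and $\rank\M_d(y)=\rank\M_{d-1}(y)=\rho$, then $y$ has a representing measure with $\rho$ atoms.

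\subsection{Positive functionals}

Let $L$ be positive on $\re[w]_{2d}$. Let $\Ann(L)$ be the homogeneous ideal whose part of degree $j\le 2d$ is $\{h:L(h\,\re[w]_{2d-j})=0\}$, and which contains all forms of higher degree. Following Blekherman \cite{Ble15}, we work in the graded algebra
\[
A=A(L)=\re[w]/\Ann(L).
\]
If $L\ne0$, then $\dim A_{2d}=1$. By the Cauchy--Schwarz inequality, a form $p$ of degree $d$ lies in $\Ann(L)$ if and only if $L(p^2)=0$.

\begin{lem}\label{basic}
Let $L$ be positive on $\re[w]_{2d}$.
\begin{enumerate}
\item[(a)] If $h_k\in A_j$, $j\le d$, and $\sum_k h_k^2=0$, then every $h_k=0$.
\item[(b)] Let $L'$ be a positive extension of $L$ to $\re[w,u]_{2d}$. Every form $h\in\Ann(L)$ with $1\le\deg h\le d$ lies in $\Ann(L')$.
\item[(c)] A linear form $a$ with $L(a^{2d})=0$ lies in $\Ann(L)$. In particular, $L=0$ if $L(w_i^{2d})=0$ for all $i$.
\end{enumerate}
\end{lem}
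\begin{proof}
(a) For every monomial $\nu$ of degree $d-j$ we have $\sum_kL((h_k\nu)^2)=0$. Hence $h_k\nu=0$ in $A$ for all such $\nu$, which gives $h_k=0$.

(b) Let $\nu$ be a monomial in $w$ and $\mu$ a monomial in $u$, with $\deg(h\nu\mu)=d$. We show $h\nu\mu\in\Ann(L')$ by induction on $\deg\mu$. This is clear for $\mu=1$. Otherwise write $\mu=u_l\mu'$ and $h=\sum_iw_ih_i$. Then
\[
(h\nu\mu)^2=\sum_i(h\nu w_i\mu')(h_i\nu\mu u_l).
\]
The first factors lie in $\Ann(L')$ by induction, so $L'((h\nu\mu)^2)=0$.

(c) If $a\neq 0$, take $a$ as a coordinate and apply (b) to the restriction of $L$ to $\re[a]_{2d}$, which is zero.
\end{proof}

Polynomial rings over $A$ are graded by total degree, and the monomials in the new variables are ordered by the graded lexicographic order. Part (a) has the following consequence. If $P_k\in A[u]_j$, $j\le d$, are not all zero, and $\mu$ is the largest monomial in $u$ occurring in them, then
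\begin{equation}\label{lead}
\textstyle\sum_kP_k^2\ \text{ is nonzero and has leading monomial }\mu^2 .
\end{equation}

The next lemma records two standard uses of compactness.

\begin{lem}\label{sep}
\emph{(a)} Let $B$ be a graded real algebra with finite dimensional parts, and let $E\subseteq B_j$ and $N\subseteq B_{2j}$ be subspaces. Suppose that $p_k\in E$ and $\sum p_k^2\in N$ imply that all $p_k=0$. Then some linear functional $\Lambda$ on $B_{2j}$ vanishes on $N$ and satisfies $\Lambda(p^2)>0$ for $0\ne p\in E$.

\emph{(b)} If $L(f)>0$ for every nonzero positive $L$ on $\re[x]_{\le2d}$, then $f^*_{sos}>0$.
\end{lem}
\begin{proof}
(a) Separate $N$ strictly from the compact convex hull of $\{p^2:p\in E,\ \|p\|=1\}$.
(b) By compactness there is $c>0$ with $L(f)\ge c\max_\alpha|L(x^\alpha)|\ge cL(1)$ for all positive $L$.
\end{proof}

\subsection{Diagonal functionals}

We call a functional on $\re[w]_{2d}$ \emph{diagonal} if it has the form $L(p)=p(\zeta_1)+\dots+p(\zeta_\rho)$ with linearly independent real vectors $\zeta_j$. This subsection identifies \eqref{rank} with this property and finds a witness when it fails.

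\begin{lem}\label{finite}
Let $L$ be positive and $d\ge2$. Only finitely many pairs of subspaces $U\subseteq A_1$, $W\subseteq A_{d-1}$ satisfy
\[
U=\{a\in A_1:aW=0\},\qquad W=\{p\in A_{d-1}:Up=0\}.
\]
\end{lem}
\begin{proof}
Fix inner products and represent $U,W$ by their orthogonal projections $P,Q$. The pairs in question form a semialgebraic set. If this set is infinite, it has positive dimension and contains a nonconstant $C^1$ arc $(P(t),Q(t))$.

Put $a=P(t)a_0$ and $p=Q(t)p_0$ for fixed $a_0,p_0$. From $ap=0$ we get $\dot ap=-a\dot p$, and so $(\dot ap)^2=-(ap)\dot a\dot p=0$. Lemma~\ref{basic}(a) gives $\dot ap=0$. As $p_0$ is arbitrary, $\dot a\in U(t)$. Thus $\dot P=P\dot P$, and by symmetry of these matrices $\dot P=P\dot PP$. Differentiating $P^2=P$ gives $P\dot PP=0$. So $U(t)$ is constant, and then so is $W(t)$, a contradiction.
\end{proof}

Note that the annihilator in $A_1$ of any subset of $A_{d-1}$ is one of these spaces $U$. Likewise, the annihilator in $A_{d-1}$ of any subset of $A_1$ is one of the spaces $W$.

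\begin{prop}\label{diag}
Let $L\ne0$ be positive. Then $\dim A_1\le\dim A_d$, with equality if and only if $L$ is diagonal.
\end{prop}
\begin{proof}
For $d=1$, every positive $L$ is diagonal by the spectral theorem. Let $d\ge2$. If $L$ is diagonal, both dimensions equal $\rho$.

In general, choose $\ell\in A_1$ outside all the proper subspaces $U$ of Lemma~\ref{finite}. If $p\in A_{d-1}$ and $\ell p=0$, then $A_1p=0$, so $p=0$. Applying this to the multiples of an element of lower degree shows that multiplication by $\ell$ is injective on $A_j$ for all $j<d$. This proves the inequality.

If both dimensions equal $\rho$, then $A_d=\ell^{d-1}A_1$. With $\ell$ as the homogenizing variable, this says $\rank\M_1=\rank\M_d=\rho$. By the flat extension theorem, $L$ is a sum of evaluations at $\rho$ vectors, the weights being absorbed by scaling. These vectors are linearly independent because $\rank\M_1=\rho$.
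\end{proof}

For $L=L_y^S$ we have $\dim A_1=\rank\mathcal H_d^S(y)$ and $\dim A_d=\rank\M_d^S(y)$. So, for feasible $y$,
\[
\rank\M_1^S(y)\le\rank\mathcal H_d^S(y)\le\rank\M_d^S(y),
\]
and \emph{condition \eqref{rank} holds exactly when $L_y^S$ is diagonal.}

For a finite set of real projective points, all nonnegative quadratic forms are sums of squares on the set exactly when the points are linearly independent. This is a case of a theorem of Blekherman, Sinn and Velasco \cite{BSV}. We need an analogue for functionals that may have no representing measure.

\begin{prop}\label{witness}
Let $L\neq0$ be positive and not diagonal. Then there are $q\in A_2$ and a linear functional $Q$ on $A_2$ such that
\[
L(qp^2)\ge0\quad(p\in A_{d-1}),\qquad Q(a^2)\ge0\quad(a\in A_1),\qquad Q(q)<0 .
\]
\end{prop}
\begin{proof}
Here $d\ge2$. Let $\Sigma\subseteq A_2$ be the cone of sums of squares, and let
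\[
C=\{q\in A_2:L(qp^2)\ge0\text{ for all }p\in A_{d-1}\}\supseteq\Sigma .
\]
By Lemma~\ref{basic}(a), $\Sigma$ is the cone over a compact convex set not containing $0$, so it is closed and pointed. If $C\ne\Sigma$, separation gives $q$ and $Q$. We assume $C=\Sigma$ and show that $L$ is diagonal.

For $q=\sum a_k^2$, the null space of the positive semidefinite form $p\mapsto L(qp^2)$ is
\[
W(q)=\{p\in A_{d-1}:a_kp=0\text{ for all }k\}.
\]
If $W(q)=W(q')$, then $q-\epsilon q'\in C$ for small $\epsilon>0$. Hence distinct extreme rays of $C$ have distinct null spaces. By Lemma~\ref{finite} there are finitely many extreme rays, so $\Sigma$ is polyhedral. Its extreme rays are spanned by squares $a_1^2,\dots,a_\rho^2$.

Let $b\in A_1$. Let $\phi$ be a linear functional that is nonnegative on $\Sigma$ and zero at $a_i^2$. Then $\phi((a_i+tb)^2)\ge0$ for all $t$, so $\phi(a_ib)=0$. Since $\Sigma$ is polyhedral, the common zero set of these $\phi$ is the line $\re a_i^2$. Thus $a_ib=\lambda_ia_i^2$ for some $\lambda_i$. In particular, for $i\ne j$ the product $a_ia_j$ lies on two distinct lines, so $a_ia_j=0$.

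Now $c=b-\sum\lambda_ia_i$ annihilates every $a_i$, while $c^2$ is a combination of the $a_i^2$. So $c^3=0$, and $c=0$ by Lemma~\ref{basic}(c). Therefore the $a_i$ span $A_1$. They are independent, since $a_ia_j=0$ and $a_i^2\neq0$. Scale them so that $L(a_i^{2d})=1$, and complete them to a coordinate system by linear forms in $\Ann(L)$. In these coordinates $L$ is the sum of the evaluations at the first $\rho$ unit vectors.
\end{proof}

\section{Equality of the sparse and dense bounds}

\subsection{Local representing measures are not sufficient}

\begin{exm}\label{counter}
Let $d=2$, $\Dt_1=\{1,2\}$, $\Dt_2=\{2,3\}$ and $f=f_1+f_2$, where
\begin{align*}
f_1&=\big(x_1-x_2(x_2-2)\big)^2+x_1^2(x_2-4)^2+x_1^2(x_1-8)^2,\\
f_2&=\big(x_3-(x_2-1)(x_2-3)\big)^2+x_3^2(x_2-5)^2+x_3^2(x_3-8)^2 .
\end{align*}
The measures
\[
\mu_1=\tfrac1{16}\big(\delta_{(0,0)}+10\delta_{(0,2)}+5\delta_{(8,4)}\big),\qquad
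\mu_2=\tfrac1{16}\big(5\delta_{(1,0)}+10\delta_{(3,0)}+\delta_{(5,8)}\big)
\]
are supported on the zeros of $f_1$ and $f_2$, respectively. Their moments in $x_2$ agree up to degree four, because the fifth difference of a quartic is zero. So they define an optimal solution of \eqref{sparse}, and $f^*_\Dt=0$. Both blocks have representing measures, and both are even flat of rank three.

We claim that $f^*_{sos}>0$. Let $L$ be positive on $\re[x]_{\le4}$ with $L(f)=0$, and write $p\equiv p'$ when $L((p-p')^2)=0$. The six quadratics squared in $f$ are $\equiv0$. Hence for each affine $a$ there is an affine $a'$ with $x_2a\equiv a'$. If $a\equiv0$, then $L(a'^2)=L(a\cdot x_2a')=0$. So $T:a\mapsto a'$ is a well defined linear map on affine polynomials modulo $\equiv$. It satisfies
\[
T(T-2)1\equiv x_1,\quad (T-4)x_1\equiv0,\quad (T-1)(T-3)1\equiv x_3,\quad (T-5)x_3\equiv0 .
\]
Two coprime polynomials in $T$ thus annihilate $1$, so $1\equiv0$. It follows that all $x_j\equiv0$, and then all $x_j^2\equiv0$. By Lemma~\ref{basic}(c), $L=0$. Lemma~\ref{sep}(b) proves the claim.
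\end{exm}

This example satisfies the hypotheses of \cite[Theorem~3.3]{ND} but not its conclusion. Some condition on the separators is therefore unavoidable.

\subsection{A rank condition on the separators}

\begin{thm}\label{main}
Suppose \eqref{rip} holds. Let $y$ be feasible for \eqref{sparse} and satisfy \eqref{rank} for $S=S_2,\dots,S_m$. Then $y$ has a completion, which satisfies every constraint satisfied by one of the $L_y^{\Dt_i}$. In particular, if $y$ is optimal, then $f^*_\Dt=f^*_{sos}$.
\end{thm}

As in the gluing of measures \cite[Lemma~6.4]{Las06}, we make two blocks conditionally independent given their separator. Conditioning a positive functional is a familiar operation, but it lowers the order; see, for example, \cite{BRS}. Here the moments of top degree in the unshared variables of a block are left unconditioned, and Bessel's inequality shows that no order is lost.

\begin{lem}\label{glue}
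Let $L_1$ on $\re[w,u]_{2d}$ and $L_2$ on $\re[w,v]_{2d}$ be positive, with the same diagonal restriction $L$ to $\re[w]_{2d}$. Then they have a common positive extension $L'$ to $\re[w,u,v]_{2d}$ that satisfies every constraint satisfied by $L_1$ or $L_2$.
\end{lem}
\begin{proof}
After a linear change of $w$, $L$ is the sum of the evaluations at the first $\rho$ unit vectors. Let $I$ be the ideal generated by the $w_j$ with $j>\rho$ and the $w_iw_j$ with $i\ne j$. Both $L_1$ and $L_2$ vanish on the monomials in $I$. This follows from Lemma~\ref{basic}(b), except for the quadratic generators when $d=1$, where it is immediate. From now on $j$ ranges over $1,\dots,\rho$. For $|\alpha|,|\beta|<2d$, put
\[
a_j(\alpha)=L_1(w_j^{2d-|\alpha|}u^\alpha),\qquad b_j(\beta)=L_2(w_j^{2d-|\beta|}v^\beta),
\]
so that $a_j(0)=b_j(0)=1$. Define $L'$ to be zero on $I$, and on the other monomials of degree $2d$ by
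\begin{align*}
L'(w_j^cu^\alpha v^\beta)&=a_j(\alpha)b_j(\beta)\quad(c\ge1),& L'(u^\alpha)&=L_1(u^\alpha),\\
L'(u^\alpha v^\beta)&=\textstyle\sum_ja_j(\alpha)b_j(\beta)\quad(\alpha,\beta\ne0),& L'(v^\beta)&=L_2(v^\beta).
\end{align*}
This definition is symmetric in the two blocks, and $L'$ extends $L_1$ and $L_2$. Checking on monomials gives
\begin{equation}\label{key}
L'(pv^\beta)=\sum_jb_j(\beta)L_1\big(p\,w_j^{|\beta|}\big),\qquad 0<|\beta|<2d,\quad p\in\re[w,u]_{2d-|\beta|}.
\end{equation}
In particular, $L'$ inherits the equality constraints of $L_1$.

Let $H=A(L_2)_d$, with the inner product $\langle p,p'\rangle=L_2(pp')$. The subspaces $H_j=w_jA(L_2)_{d-1}$ are mutually orthogonal. Let $\Pi_j$ be the orthogonal projection onto $H_j$, and for $|\beta|\le d$ set
\[
\xi_{j\beta}=\Pi_j\big(w_j^{d-|\beta|}v^\beta\big),\qquad \eta_{j\beta}=\xi_{j\beta}-b_j(\beta)\xi_{j0}.
\]
The projection has no effect when $|\beta|<d$. Hence
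\begin{equation}\label{gram}
\langle\xi_{j\beta},\xi_{j\gamma}\rangle=b_j(\beta+\gamma)\qquad\text{if }|\beta|+|\gamma|<2d .
\end{equation}
Consequently $\langle\eta_{j\beta},\eta_{j\gamma}\rangle=\langle\xi_{j\beta},\xi_{j\gamma}\rangle-b_j(\beta)b_j(\gamma)$ for all $|\beta|,|\gamma|\le d$.

Let $P=\sum_\beta p_\beta(w,u)v^\beta$ be a form of degree at most $d$. The form
\[
\sigma=\Big(p_0+\sum_j\sum_{\beta\ne0}b_j(\beta)p_\beta w_j^{|\beta|}\Big)^2
+\sum_j\Big\|\sum_{\beta\ne0}p_\beta w_j^{|\beta|}\eta_{j\beta}\Big\|^2
\]
is a sum of squares in $\re[w,u]$. Expanding it gives
\begin{equation}\label{expand}
\sigma\equiv p_0^2+\sum_j\sum_{(\beta,\gamma)\ne(0,0)}\langle\xi_{j\beta},\xi_{j\gamma}\rangle\,p_\beta p_\gamma w_j^{|\beta|+|\gamma|}\pmod I .
\end{equation}
Suppose $L_1$ satisfies $g\ge0$ and $\deg(gP^2)=2d$. Then $\deg P<d$, so \eqref{key}--\eqref{expand} give $L'(gP^2)=L_1(g\sigma)\ge0$. The constraints of $L_2$ are inherited by symmetry.

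Finally, let $\deg P=d$. The same formulas match $L'(P^2)$ with $L_1(\sigma)$ term by term, except for the terms with $|\beta|=|\gamma|=d$. For these, the $p_\beta$ are constants. With $P_{\rm top}=\sum_{|\beta|=d}p_\beta v^\beta\in H$, Bessel's inequality gives
\[
L'(P^2)=L_1(\sigma)+\|P_{\rm top}\|^2-\sum_j\|\Pi_jP_{\rm top}\|^2\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Start with $L^{(1)}=L_y^{\Dt_1}$. Suppose $L^{(i-1)}$ is a positive common extension for the first $i-1$ blocks. It shares the variables $w=(x_0,x_{S_i})$ with $L_y^{\Dt_i}$. By \eqref{rip}, both restrict to $L_y^{S_i}$, which is diagonal by Proposition~\ref{diag}. Lemma~\ref{glue} gives $L^{(i)}$ and preserves the constraints. The completion is $L^{(m)}$.
\end{proof}

For $d=1$, every feasible $y$ satisfies \eqref{rank}, and we recover \cite[Corollary~3.6]{ND}.

\subsection{Necessity of the rank condition}

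\begin{thm}\label{converse}
Let $z$ be a moment vector of degree $2d$ in the variables $x_S$, with $z_0=1$ and $\M_d^S(z)\succeq0$. Suppose $z$ violates \eqref{rank}. Then there is a problem \eqref{sumpoly} with $m=2$ and $\Dt_1\cap\Dt_2=S$ such that \eqref{sparse} has a unique optimal solution $y^*$, the moments of $y^*$ on $S$ are $z$, and $f^*_\Dt<f^*_{sos}$.
\end{thm}

The proof has two steps. We first construct two extensions of $z$ that cannot be glued. We then make each of them the only solution of a block problem.

\begin{lem}\label{noglue}
Let $L\neq 0$ be positive on $\re[w]_{2d}$ and not diagonal, and let $u,v$ be two new variables. Then $L$ has positive extensions $L_1$ to $\re[w,u]_{2d}$ and $L_2$ to $\re[w,v]_{2d}$ with no common positive extension.
\end{lem}
\begin{proof}
Recall that $d\ge2$. Take $q,Q$ from Proposition~\ref{witness}, and represent $q$ by a quadratic form. For $F\in\re[w,v]_{2d}$, write $F\equiv F'+vF''$ modulo $v^2-q$ with $F',F''\in\re[w]$, and set $L_2(F)=L(F')$. This functional is positive, because
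\[
L_2\big((p+vp')^2\big)=L(p^2)+L(qp'^2)\ge0 .
\]

By \eqref{lead} and Lemma~\ref{sep}(a), some functional $G$ on $A[u]_{2d}$ satisfies $G(P^2)>0$ for all nonzero $P\in A[u]_d$. As $\dim A_{2d}=1$, we can scale $G$ to extend $L$. Write $P=\sum_ju^{d-j}p_j$ with $p_j\in A_j$, and choose $c>0$ such that $Q(p_2)^2\le c\,G(P^2)$ for all $P$. For $\lambda>0$ and $F=\sum_ju^{2d-j}F_j$, define
\[
L_1(F)=G(F)+\lambda Q(F_2)+c\lambda^2F_0 .
\]
Then $L_1$ extends $L$, and
\[
L_1(P^2)\ge c^{-1}Q(p_2)^2+2\lambda p_0Q(p_2)+c\lambda^2p_0^2+\lambda Q(p_1^2)\ge0 .
\]
Take $\lambda$ so large that $L_1(u^{2d-2}q)<0$. A common positive extension $L'$ would have $v^2-q\in\Ann(L')$ by Lemma~\ref{basic}(b). Then $L'(u^{2d-2}q)=L'((u^{d-1}v)^2)\ge0$, a contradiction.
\end{proof}

Call a positive functional \emph{extreme} if it spans an extreme ray of the cone of positive functionals.

\begin{lem}\label{extreme}
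Let $d\ge2$. Every nonzero positive functional $L$ on $\re[w]_{2d}$ is the restriction of an extreme functional in finitely many additional variables.
\end{lem}
\begin{proof}
The plan is to force the orthogonality relations of $L$ by equations of degree $d$.

\emph{Step 1: the equations.} Choose forms $c_1,c_2,\dots$ giving an orthonormal basis of $A_d$ for the inner product $L(pp')$. Let $\mathcal P$ consist of the pairs $(c_i,c_j)$ and $(c_i+c_j,c_i-c_j)$ with $i<j$. Then $ab=0$ in $A$ for every $(a,b)\in\mathcal P$.

Let $B=A[s_1,\dots,s_d,t_1,\dots,t_d]$, and put $s=s_1\cdots s_d$ and $t=t_1\cdots t_d$. List as $(a_i,b_i)$ all the pairs $(a\pm s,b\pm t)$, with $(a,b)\in\mathcal P$ and all four choices of signs. For each $i$, take $2d$ new variables $u_{ij},v_{ij}$ and put
\[
U_i=\prod_{j=1}^du_{ij},\quad V_i=\prod_{j=1}^dv_{ij},\quad
Z_i'=\prod_{j=1}^{\lfloor d/2\rfloor}u_{ij},\quad Z_i''=\prod_{j=1}^{\lceil d/2\rceil}v_{ij},\quad Z_i=Z_i'Z_i''.
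\]
Let $J\subseteq B[u,v]$ be the ideal generated by all the forms
\begin{equation}\label{gadget}
U_i-a_i,\qquad V_i-b_i,\qquad Z_i .
\end{equation}
Let $E\subseteq B[u,v]_d$ consist of the elements in which none of the monomials $U_i,V_i,Z_i$ occurs. Then $B[u,v]_d=E+J_d$.

\emph{Step 2: if $P_k\in E$ are not all zero, then $\sum P_k^2\notin J_{2d}$.} Let $\mu$ be the largest monomial in $u,v$ occurring in the $P_k$, and let $e=\deg\mu$. Define a subspace of $B_{2d-2e}$ by
\[
N=\begin{cases}
\operatorname{span}\{a_ib_i\}_i&\text{if }\mu=1,\\
b_iB_{d-2e}&\text{if }\mu=Z_i',\\
a_iB_{d-2e}&\text{if }\mu=Z_i'',\\
0&\text{otherwise,}
\end{cases}
\]
where $B_j=0$ for $j<0$. Consider the leading monomial, in the variables $s_j,t_j$, of a nonzero element of $N$. In the first case it is $s$, $t$ or $st$. In the next two cases it is $s$ or $t$ times a monomial of degree less than $d$. So it is never a square. By \eqref{lead} and Lemma~\ref{sep}(a), there is $\Lambda$ on $B_{2d-2e}$ that vanishes on $N$ and has $\Lambda(p^2)>0$ for $0\ne p\in B_{d-e}$.

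Let $\Omega$ be the set of all $U_i$ and $V_i$, and put $\psi(U_i)=a_i$ and $\psi(V_i)=b_i$. Define $\Phi$ on $B[u,v]_{2d}$ by
\[
\Phi(\mu^2\omega_1\cdots\omega_l\,p)=\Lambda\big(\psi(\omega_1)\cdots\psi(\omega_l)\,p\big)\qquad(l\ge0,\ \omega_j\in\Omega,\ p\in B),
\]
and by $\Phi(\nu p)=0$ for all other monomials $\nu$ in $u,v$. This is well defined because the members of $\Omega$ have disjoint variables. No monomial larger than $\mu^2$ occurs in $\sum P_k^2$, so $\Phi(\sum P_k^2)>0$. It remains to check that $\Phi(J_{2d})=0$.

Each $\omega\in\Omega$ is squarefree of degree $d$ and differs from $\mu$, so it does not divide $\mu^2$. Hence $\nu\omega$ has the form $\mu^2\omega_1\cdots\omega_l$ if and only if $\nu$ has such a form. Thus $\Phi$ vanishes on the multiples of $\omega-\psi(\omega)$.

Next suppose that $Z_i$ divides a monomial $\mu^2\omega_1\cdots\omega_l$ of degree at most $2d$.
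\begin{itemize}
\item The case $l=0$ would give $\mu=Z_i$, which is excluded.
\item If $l=1$, then $e\le\lfloor d/2\rfloor$. One of $Z_i',Z_i''$ is coprime to $\omega_1$. It therefore divides $\mu$, and by degree it equals $\mu$. Then $(\mu,\omega_1)$ is $(Z_i',V_i)$ or $(Z_i'',U_i)$.
\item If $l=2$, then $\mu=1$ and $\omega_1\omega_2=U_iV_i$.
\end{itemize}
In both possible cases the argument of $\Lambda$ lies in $N$. So $\Phi$ vanishes on the multiples of $Z_i$, which completes Step~2.

\emph{Step 3: an extreme extension.} By Step~2 and Lemma~\ref{sep}(a), there is $L'$ on $B[u,v]_{2d}$ that vanishes on $J_{2d}$ and has $L'(P^2)>0$ for $0\ne P\in E$. It is positive because $B[u,v]_d=E+J_d$. As $A_d\subseteq E$ and $\dim A_{2d}=1$, we can scale $L'$ to extend $L$.

Regard $L'$ as a functional on real forms in all the variables. The cone of positive functionals is closed and pointed, so $L'$ is a finite sum of extreme ones. Each summand $L''$ satisfies $\Ann(L'')_d\supseteq\Ann(L')_d$. Thus $\Ann(L'')$ contains $\Ann(L)_d$ and the forms \eqref{gadget}. Since $Z_i$ divides $U_iV_i$,
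\[
L''(a_ib_i)=L''(U_iV_i)=0 .
\]
Summing over the four signs gives $L''(ab)=0$ for $(a,b)\in\mathcal P$. So $L''(c_ic_j)=\lambda\delta_{ij}$ for some $\lambda\ge0$, and $L''$ restricts to $\lambda L$. Some summand has $\lambda>0$, and $L''/\lambda$ is the required extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
By Proposition~\ref{diag}, $L_z^S$ is not diagonal, and so $d\ge2$. Take $L_1,L_2$ from Lemma~\ref{noglue} with $w=(x_0,x_S)$. Extend them to extreme functionals $L_1',L_2'$ by Lemma~\ref{extreme}, using disjoint sets of new variables. Let $\Dt_i$ index the variables of $L_i'$ other than $x_0$. Let $f_i$ be the sum of the squares of a basis of $\Ann(L_i')_d$, evaluated at $x_0=1$.

We use the usual kernel argument for extreme rays \cite{RG}. If $L''$ is positive on block $i$ and $L''(f_i)=0$, then the kernel of its moment matrix contains that of $L_i'$. So $L_i'-\epsilon L''$ is positive for small $\epsilon>0$, and $L''$ is a multiple of $L_i'$. It follows that $f^*_\Dt=0$, and that the pair $L_1',L_2'$ is the only optimal solution of \eqref{sparse}.

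Now let $L$ be positive on $\re[x]_{\le2d}$ with $L(f)=0$. Its restrictions to the blocks are $\lambda L_1'$ and $\lambda L_2'$, where $\lambda=L(1)$. By the choice of $L_1$ and $L_2$, we must have $\lambda=0$. Then $L=0$ by Lemma~\ref{basic}(c), and Lemma~\ref{sep}(b) gives $f^*_{sos}>0$.
\end{proof}

\begin{remark}
The same construction shows that Theorem~\ref{main} covers problems to which no criterion based on measures applies. Let $d\ge2$, and let $z$ satisfy \eqref{rank} with rank at least two. Build $f_1,f_2$ as above from two extreme extensions $L_1',L_2'$ of $z$. Theorem~\ref{main} gives $f^*_\Dt=f^*_{sos}=0$. No nonzero point evaluation is a multiple of $L_i'$, so the homogenization of $f_i$ is positive definite. Hence $f^*>0$, and neither block of the optimal solution has a representing measure.
\end{remark}

\subsection{Separators of higher interpolation degree}

When \eqref{rank} fails, Theorem~\ref{converse} shows that something must be assumed about the blocks. We now determine how much is needed for atomic separators.

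For $i=2,\dots,m$, let $\nu_i$ be a probability measure on a finite set $X_i\subseteq\re^{S_i}$. Let $k_i\ge1$ be such that every function on $X_i$ is given by a polynomial of degree at most $k_i$. Let $\mathcal N_l=\{i\ge2:\ i=l\text{ or }\pi(i)=l\}$ index the separators of block $l$, and put
\begin{equation}\label{order}
r_l=d+\max\Big\{\sum_{i\in K}(k_i-1):\ K\subseteq\mathcal N_l,\ |K|\le d\Big\}.
\end{equation}

\begin{thm}\label{higher}
Let $d\ge2$, suppose \eqref{rip} holds, and let $y$ be feasible for \eqref{sparse}. Suppose each $L_y^{\Dt_l}$ extends to a positive functional $L_l$ on $\re[x_{\Dt_l}]_{\le2r_l}$ such that
\[
L_l(p)=\int p\,d\nu_i\qquad\text{for all }i\in\mathcal N_l,\ p\in\re[x_{S_i}]_{\le2r_l}.
\]
Then $y$ has a completion, which satisfies every constraint satisfied by one of the $L_l$. In particular, if $y$ is optimal, then $f^*_\Dt=f^*_{sos}$.
\end{thm}
\begin{proof}
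We add indicator variables that make the separators diagonal. For $\zeta\in X_i$, let $\chi_{i\zeta}$ be a new variable. Let $\ell_{i\zeta}$ be a polynomial of degree at most $k_i$ that equals $1$ at $\zeta$ and $0$ elsewhere on $X_i$. Add the variables $\chi_{i\zeta}$ to blocks $i$ and $\pi(i)$. Property \eqref{rip} still holds, and the $i$th separator now consists of $x_{S_i}$ and the $\chi_{i\zeta}$.

Fix $l$ and write $r=r_l$. We first show that
\begin{equation}\label{ideal}
L_l(hp)=0\quad\text{if }i\in\mathcal N_l,\ h\in\re[x_{S_i}]\text{ vanishes on }X_i,\text{ and }\deg(hp)\le2r .
\end{equation}
It is enough to take $h$ in the reduced Gr\"obner basis of the ideal of $X_i$ for a graded order. Standard monomials have degree at most $k_i$, so $1\le\deg h\le k_i+1\le r$. Now Lemma~\ref{basic}(b), at order $r$, gives \eqref{ideal}.

Define an $\re[x_{\Dt_l}]$-linear map $\theta$ from the polynomials of the enlarged block to $\re[x_{\Dt_l}]$ as follows. First reduce each monomial by the rules $\chi_{i\zeta}^2\to\chi_{i\zeta}$ and $\chi_{i\zeta}\chi_{i\zeta'}\to0$ for $\zeta\ne\zeta'$. Then substitute $\ell_{i\zeta}$ for $\chi_{i\zeta}$. A reduced monomial contains at most one indicator from each separator. So, by \eqref{order}, $\theta$ raises degrees by at most $r-d$ on polynomials of degree at most $d$, and by at most $2(r-d)$ on polynomials of degree at most $2d$. Hence $\tilde L_l=L_l\circ\theta$ is a functional of order $d$. It extends $L_y^{\Dt_l}$ and satisfies the equality constraints of $L_l$.

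Let $g\in\re[x_{\Dt_l}]$, and let $P,Q$ be monomials of degree at most $d$ with $\deg(gPQ)\le2d$. The polynomial $g\,\theta(P)\theta(Q)$ has degree at most $2r$. We can turn it into $g\,\theta(PQ)$ by replacing factors $\ell_{i\zeta}\ell_{i\zeta'}$ with $\delta_{\zeta\zeta'}\ell_{i\zeta}$, one $i$ at a time. No replacement raises the degree, and by \eqref{ideal} none changes the value of $L_l$. By bilinearity, for every polynomial $P$ with $\deg(gP^2)\le 2d$,
\[
\tilde L_l(gP^2)=L_l\big(g\,\theta(P)^2\big).
\]
Thus $\tilde L_l$ is positive and satisfies the inequality constraints of $L_l$.

On the $i$th enlarged separator, both $\tilde L_i$ and $\tilde L_{\pi(i)}$ are given in homogeneous coordinates by
\[
p\mapsto\sum_{\zeta\in X_i}\nu_i(\zeta)\,p(1,\zeta,\mathbf e_\zeta),
\]
where $\mathbf e_\zeta\in\re^{X_i}$ is a unit vector. The vectors $(1,\zeta,\mathbf e_\zeta)$ are linearly independent, so this functional is diagonal. Glue the $\tilde L_l$ as in the proof of Theorem~\ref{main}, and restrict the result to $\re[x]_{\le2d}$.
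\end{proof}

\begin{remark}
Suppose $\rank\M_d^{S_i}(y)=\rank\M_{k_i}^{S_i}(y)$ with $1\le k_i<d$. Then the flat extension theorem provides $\nu_i$ and $X_i$, and the hypothesis of Theorem~\ref{higher} is one SDP feasibility problem per block.

The hypothesis also holds, for suitable $\nu_i$, whenever the blocks have representing measures with equal marginals on the separators. Indeed, such measures glue to a global one \cite[Lemma~6.4]{Las06}. It can be replaced by a finitely atomic measure with the same moments up to degree $2d$, whose marginals give extensions of every order. This includes the setting of \cite{FF}, where the stronger assumptions also give $f^*_\Dt=f^*$.
\end{remark}

At most $d$ separators contribute to \eqref{order}, so the next theorem covers every value $r_l>d$ of that formula.

\begin{thm}\label{sharp}
Let $d\ge2$ and $1\le\tau\le d$. Let $k_1,\dots,k_\tau\ge1$ be integers with $r:=d+\sum_j(k_j-1)>d$. There are a central block, $\tau$ blocks attached to it by separators of interpolation degrees $k_1,\dots,k_\tau$, and a feasible $y$ with the following properties. The attached blocks have representing measures. The hypothesis of Theorem~\ref{higher} holds with $r-1$ in place of $r$ for the central block. The vector $y$ has no completion.
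\end{thm}
\begin{proof}
We use a signed measure with one negative weight, as in Blekherman's construction from Cayley--Bacharach relations \cite{Ble12}. Put $k_j=1$ for $\tau<j\le d$, so that $r=k_1+\dots+k_d$. The central block has variables $x_1,\dots,x_d$. For $0<\epsilon<1$, let
\[
X_j=\{0,\epsilon\}\cup\{1,\dots,k_j-1\},\qquad \omega_j(t)=\prod_{a\in X_j}(t-a),\qquad X=X_1\times\dots\times X_d .
\]
A monomial of degree less than $r$ has degree less than $k_j$ in some $x_j$. Divided differences therefore give
\begin{equation}\label{cb}
\sum_{\zeta\in X}\frac{p(\zeta)}{\prod_j\omega_j'(\zeta_j)}=0\qquad(\deg p\le r-1).
\end{equation}

Put $c(\zeta)=\prod_j|\omega_j'(\zeta_j)|^{-1}$, $F=x_1\cdots x_d$ and $\zeta^*=(\epsilon,\dots,\epsilon)$. As $\epsilon\to0$, the number $\sqrt t/|\omega_j'(t)|$ is of order $\epsilon^{-1/2}$ at $t=\epsilon$, and it is bounded at the other points of $X_j$. So we can fix a small $\epsilon$, and then a small $\delta>0$, such that $\phi=\sqrt{F+\delta}$ satisfies
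\[
c(\zeta^*)\phi(\zeta^*)>\kappa:=\sum_{\zeta\ne\zeta^*}c(\zeta)\phi(\zeta).
\]
Define a functional of order $r-1$ by
\[
L(p)=\sum_{\zeta\ne\zeta^*}\frac{c(\zeta)}{\phi(\zeta)}\,p(\zeta)-\frac{c(\zeta^*)^2}{\kappa}\,p(\zeta^*).
\]
It is positive by \eqref{cb} and the Cauchy--Schwarz inequality. Moreover,
\[
L(F)\le L(F+\delta)=\kappa-c(\zeta^*)^2\phi(\zeta^*)^2/\kappa<0 .
\]
Add a small positive multiple of the counting measure on $X$ and normalize, so that $L(1)=1$ and still $L(F)<0$.

The restriction of $L$ to the variable $x_j$ is a probability measure $\nu_j$ with support $X_j$. Indeed, its weights are the values $L(\ell^2)$ for Lagrange polynomials $\ell$ of degree $k_j\le r-1$. For $j\le\tau$, attach a block with variables $(x_j,z_j)$, carrying the image of $\nu_j$ under $t\mapsto(t,\sqrt t)$. Truncation to order $d$ defines $y$.

For $j>\tau$, write $z_j=x_j/\sqrt\epsilon$. For every $j$, some block satisfies $z_j^2-x_j=0$. By Lemma~\ref{basic}(b), a completion $L'$ would satisfy all these equations. Then $L'(F)=L'((z_1\cdots z_d)^2)\ge0$, contradicting $L(F)<0$.
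\end{proof}

\section{Applications}

Add to \eqref{sumpoly} polynomial equations and inequalities, each in the variables of one block. Let $f^*_{\Dt,r}$ and $f^*_{mom,r}$ be the values of the sparse and dense moment relaxations of order $r$. These are \eqref{sparse} and \eqref{dense} at order $r$, with the functionals required to satisfy the constraints. If the shared variables are discrete, the two hierarchies can be compared without solving either of them.

\begin{cor}\label{discrete}
Let $d\ge2$ and suppose \eqref{rip} holds. For each $i\ge2$, let $X_i\subseteq\re^{S_i}$ be a nonempty finite set with interpolation degree at most $k_i$, where $k_i\geq1$. Suppose the equations of blocks $i$ and $\pi(i)$ include a Gr\"obner basis of the ideal of $X_i$ for a graded order. Then, with $r=\max_lr_l$,
\[
f^*_{mom,d}\le f^*_{\Dt,r}\le f^*_{mom,r}.
\]
In particular, $f^*_{\Dt,d}=f^*_{mom,d}$ if every $X_i$ is affinely independent.
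\end{cor}
\begin{proof}
The second inequality follows by restriction. For the first, let $y$ be feasible for the sparse relaxation of order $r$. For $p\in\re[x_{S_i}]_{\le 2r}$, the polynomial $p-\sum_\zeta p(\zeta)\ell_{i\zeta}^2$ vanishes on $X_i$ and has degree at most $2r$. So $L_y^{S_i}$ is given by the measure on $X_i$ with weights $L_y^{S_i}(\ell_{i\zeta}^2)\ge0$. Theorem~\ref{higher} yields a dense feasible functional of order $d$ with the same objective value. For affinely independent sets we can take $k_i=1$, and then $r=d$.
\end{proof}

The order $r$ cannot be lowered in general. To see this, minimize $x_1\cdots x_d$ subject to $\omega_j(x_j)=0$ for all $j$ and $z_j^2=x_j$ for $j\le\tau$, as in the proof of Theorem~\ref{sharp}. That proof gives $f^*_{\Dt,r-1}<0\le f^*_{mom,d}$.

\begin{exm}[Binary shared variables]
Suppose each separator has at most $k$ variables, where $k\geq1$, and the equation $x_j^2=x_j$ for a shared variable is imposed in every block containing it. Then the sparse relaxation of order $kd$ is at least as strong as the dense relaxation of order $d$. If the blocks form a chain, order $d+2(k-1)$ suffices. The number of blocks, their sizes and their other constraints play no role.
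\end{exm}

\begin{exm}[Stable sets]
Consider the weighted stable set problem, with equations $x_j^2=x_j$ for the vertices and $x_jx_{j'}=0$ for the edges of a graph. Decompose the graph along clique cutsets. On a clique, the feasible points are $0$ and the unit vectors, which are affinely independent. So the Lasserre bound of every order equals the sparse bound of the same order on this decomposition; for $d=1$ use Theorem~\ref{main}. This is an analogue, for each level of the hierarchy, of Chv\'atal's decomposition of the stable set polytope \cite{Chv}.
\end{exm}

\section{Conclusions and discussions}

Under the running intersection property, condition \eqref{rank} describes exactly which separator moments guarantee $f^*_\Dt=f^*_{sos}$ regardless of the blocks. For other atomic separators, extensions of the orders \eqref{order} can replace local representing measures.

Two questions remain. First, the proof of Theorem~\ref{converse} uses many auxiliary variables, so weaker conditions might suffice when the block sizes are prescribed. Second, we have shown that the orders \eqref{order} are optimal for completion and for the constrained bounds of Corollary~\ref{discrete}. We do not know whether they are also optimal for the equality of optimal values in the unconstrained problem.

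\end{document}
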